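# Counting with Graphops: Free Energies and Large Deviations on Sparse and Dense Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphon determines the limiting free energy of every spin system on a dense graph sequence. For sparse graphs, graphop theory records which statistics a signal can have, but not how many signals have them. We show how to recover these counts. The free energy of any message passing neural network (MPNN) equals, up to an arbitrarily small error, the ground state energy of another MPNN on the same graph with one extra scalar feature. This feature may be random or chosen by a minimizing adversary, and the new network does not depend on the graph.

We obtain a graphop limit object with a formula for all free energies and large deviation rates, at every edge density. With random features, action convergence, convergence of free energies and the large deviation principle are equivalent. We also show that the large deviation convergence of Borgs, Chayes and Gamarnik does not imply local-global convergence.

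## 1 Introduction

Graph limits allow graph neural networks to be analyzed on inputs of all sizes at once. Amran, Gilat and Levie [1] recently carried this approach to sparse graphs, by adding node features to the graphop theory of Backhausz and Szegedy [3]. A graph is represented there by its *profiles*: the sets of joint distributions of $(u,Au,f)$, where $A$ is the aggregation operator, $f$ is the given signal, and $u$ ranges over test signals.

They point out that profiles are bare sets, and propose equipping them with a probability measure. On a finite graph the natural choice is to draw $u$ at random. The question is what becomes of this measure in the limit.

**Optimization and counting.** Two kinds of graph parameters are involved.

- **Ground state energies** maximize a score over all signals. The maximum cut is an example. They can be read from the profiles.
- **Free energies** are normalized logarithms of weighted counts of signals. They govern probabilistic inference and statistical physics on the graph, and they describe the exponential weight of each part of a profile.

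For dense graphs, a central theorem of Borgs, Chayes, Lovász, Sós and Vesztergombi [8] expresses both kinds through the limit graphon. It also characterizes graph convergence by their microcanonical versions.

**Limitations of earlier results.** The dense formula optimizes over product measures. It extends to uniformly upper regular sparse graphs [5], but it fails when degrees are bounded. In that regime local limits determine free energies at high temperature [7], but not in general.

Borgs, Chayes and Gamarnik [6] therefore introduced large deviation (LD) convergence, which assumes convergence of the counts themselves. They left open how it compares with local-global convergence [16], the bounded degree case of action convergence. To our knowledge, no formula has expressed general sparse free energies through a graph-like limit object.

**Our contribution.** We prove the following.

1. Counting reduces to optimization on the same graph, with overhead independent of the graph (Theorems 3.1 and 3.2).
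2. Every graph sequence with bounded operator norms has a subsequential limit operator that determines all free energies and a rate function on each profile (Theorem 4.2).
3. With one random feature per node, action convergence is equivalent to convergence of free energies and to the large deviation principle (Theorem 4.3). If the degrees tend to infinity, the feature is unnecessary (Theorem 4.4).
4. LD convergence does not imply local-global convergence, even for cubic bipartite graphs (Theorem 5.1).
5. For signed operators, the extra feature cannot be omitted (Theorem 5.2).

All proofs are in the appendices.

### 1.1 Related Work

Reducing counting to optimization by hashing goes back to Stockmeyer [22]; see also [13]. Those hash constraints couple distant variables, so they change the graph.

Perturb-and-MAP methods [17, 20] preserve the graph by adding noise to individual nodes. Hazan and Jaakkola [17] showed that this gives an upper bound on the log-partition function, which need not be tight. We adapt their elimination of one variable at a time. We then perturb several replicas jointly at each node, in the spirit of random binning [21]. This makes the bound asymptotically exact and valid for every value of the noise.

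Le and Weber [18] use pairwise ground state energies as features for size transfer. Theorem 4.4 adapts the mean-field method of [2, 4, 10]. The ultraproduct construction follows [12], and Hausdorff convergence of labelled expansions of a structure is studied in [19]. The matrix norm argument in Theorem 5.1 is due to Galanis, Štefankovič and Vigoda [15], who treated random bipartite regular graphs.

## 2 Background

### 2.1 Basic Definitions

Fix $r\ge1$. A *signal* with $d$ channels on a probability space $(\Omega,\mu)$ is a measurable map $f:\Omega\to[-1,1]^d$. We write $\|f\|_2^2=\int|f|^2d\mu$.

An *operator-signal* $(A,f)$ consists of a signal and a linear operator on $L^2(\Omega)$ of norm at most $r$, applied to each channel. We write $(A,f,u)$ when $f$ is concatenated with another signal $u$. A *graph-signal of size $n$* is an operator-signal on $[n]$ with the uniform measure.

This includes adjacency matrices of maximum degree $r$ and normalized dense graphs. It also includes the normalization $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ of an arbitrary graph, and signed matrices. The *bofops* of [1] are the self-adjoint, positivity preserving operators with $A1\le r$. They satisfy the norm bound by Schur's test.

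### 2.2 MPNNs

A depth-$L$ MPNN $\Phi$ computes
$$h^0=\varphi^0(f),\qquad h^{l}=\varphi^l(h^{l-1},Ah^{l-1}),\qquad \Phi(A,f)=\psi\Big(\int h^L\,d\mu\Big).$$
The maps $\varphi^l$ are Lipschitz with values in $[-1,1]^{d_l}$, and $\psi$ is real-valued and Lipschitz. Linear combinations of MPNNs are MPNNs, by running them in parallel. Induction on the layers gives a constant $K=K(\Phi,r)>0$ with
$$|\Phi(A,f)-\Phi(A,g)|\le K\|f-g\|_2. \tag{1}$$

### 2.3 Profiles and the Action Metric

Let $\mathrm D_{A,f}(u)$ be the law of $(u,Au,f)$. The *$k$-profile* $\mathrm S_k(A,f)$ is the set of these laws over all $k$-channel signals $u$.

Profiles lie in the space $\mathcal P_k$ of laws on $[-1,1]^k\times\mathbb R^k\times[-1,1]^d$ whose middle coordinates each have second moment at most $r^2$. This space is compact in the Wasserstein distance $W$ with $\ell_1$ cost. Writing $d_H$ for Hausdorff distance, the *action metric* [1, 3] is
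$$d_M((A,f),(B,g))=\sum_{k\ge0}2^{-k}d_H\big(\mathrm S_k(A,f),\mathrm S_k(B,g)\big).$$
It is a totally bounded pseudometric. A sequence is *action convergent* if it is Cauchy in $d_M$. For bounded degree graphs this is equivalent to local-global convergence [3, Theorem 9.4], [23].

### 2.4 Energies and Large Deviations

Let $\Phi$ have $d+k$ input channels, and let $\pi$ be a probability measure on $[-1,1]^k$. The *ground state energy* and the *free energy* are
$$G_\Phi(A,f)=\sup_u\Phi(A,f,u),\qquad F_{\Phi,\pi}(A,f)=\frac1n\log\int e^{n\Phi(A,f,u)}\,\pi^{\otimes n}(du).$$
The second definition requires a graph-signal of finite size $n$.

For a bounded degree graph, encode a $q$-coloring by a signal $u$ with values in $\{e_1,\dots,e_q\}$. Its *quotient* is
$$z(u)=\Big(\int u\,d\mu,\ \int u(Au)^\top d\mu\Big).$$
Linear functions of $z$ are one-layer MPNNs. Their free energies are those of pairwise spin systems with positive weights. A graph sequence is *LD convergent* [6] if, for every $q$, the quotient of a uniform random $q$-coloring satisfies a large deviation principle (LDP) with speed $n$.

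We use the theorems of Varadhan and Bryc [11, Theorems 4.3.1 and 4.4.2] in the following form. Random points $Y_j$ of a compact metric space satisfy an LDP with speed $n_j\to\infty$ if and only if
$$\Lambda(\phi)=\lim_j\frac1{n_j}\log\mathbb E\,e^{n_j\phi(Y_j)} \tag{2}$$
exists for every continuous $\phi$. The rate function is then $I(y)=\sup_\phi(\phi(y)-\Lambda(\phi))$. It suffices to check a uniformly dense set of functions $\phi$.

## 3 From Counting to Optimization

### 3.1 A Universal Node Potential

Take $m$ replicas of a system, and let each node receive a reward depending only on its own $m$ states and one scalar. One such reward accounts for the entropy of every system.

**Theorem 3.1.** *Let $\Sigma$ have $q\ge2$ elements, and let $m\ge2$. There is a Lipschitz map $t\mapsto\gamma_t$ from $[-1,1]$ to $\mathbb R^{\Sigma^m}$ with the following property. For any $n$ and any $H:\Sigma^n\to\mathbb R$, put $Z=\sum_xe^{H(x)}$ and*
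$$M(\xi)=\max_{x^1,\dots,x^m\in\Sigma^n}\Big[\sum_{i=1}^mH(x^i)+\sum_{v=1}^n\gamma_{\xi_v}(x^1_v,\dots,x^m_v)\Big]. \tag{3}$$
*Then, with the expectation over uniform $\xi\in[-1,1]^n$,*
$$\frac{\log Z}{n}\ \le\ \min_\xi\frac{M(\xi)}{mn}\ \le\ \mathbb E\,\frac{M(\xi)}{mn}\ \le\ \frac{\log Z}{n}+\frac{5\log(mq)}{m}.$$

The error does not depend on $n$ or $H$. In particular, there is no assumption on the temperature or on decay of correlations.

### 3.2 Free Energies as Ground State Energies of MPNNs

The reward introduces no interaction between nodes, so it can be built into the network.

**Theorem 3.2.** *For every MPNN $\Phi$, every $\pi$ and every $\varepsilon>0$, there is an MPNN $\Psi_\varepsilon$ of the same depth such that every graph-signal of every size satisfies*
$$F_{\Phi,\pi}(A,f)-\varepsilon\ \le\ \min_\xi G_{\Psi_\varepsilon}(A,f,\xi)\ \le\ \mathbb E\,G_{\Psi_\varepsilon}(A,f,\xi)\ \le\ F_{\Phi,\pi}(A,f)+\varepsilon.$$
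*Here $\xi$ is a scalar signal, with independent uniform values in the expectation.*

Both theorems are proved in Appendix A.

## 4 A Limit Theory for Counting

### 4.1 The Free Energy of a Limit Operator

The minimum in Theorem 3.2 makes sense on any probability space. This suggests comparing operators through all the signals that can be attached to them.

**Definition 4.1.** Let $E(A,f)=\{(A,f,\xi):\xi\text{ a scalar signal}\}$. The *two-level action metric* $d^{(2)}((A,f),(B,g))$ is the Hausdorff distance between $E(A,f)$ and $E(B,g)$ with respect to $d_M$.

Forgetting the last channel shows that $d_M\le d^{(2)}$.

**Theorem 4.2.** *Let $(A_j,f_j)$ be graph-signals of sizes $n_j\to\infty$.*

1. *A subsequence converges in $d^{(2)}$ to an operator-signal on a standard Borel probability space. If all $A_j$ are bofops, the limit can be taken to be a bofop-signal.*
2. *If $(A_j,f_j)\to(A,f)$ in $d^{(2)}$, then every free energy converges, and*
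$$\lim_jF_{\Phi,\pi}(A_j,f_j)=\lim_{\varepsilon\to0}\ \inf_\xi\ \sup_u\ \Psi_\varepsilon(A,f,\xi,u). \tag{4}$$
3. *Under the same assumption, $\mathrm D_{A_j,f_j}(u)$ with $u\sim\pi^{\otimes n_j}$ satisfies an LDP for every $k$ and $\pi$. Its rate function $I$ is determined by $(A,f)$ and $\pi$. If $\pi$ has full support, then $\{I<\infty\}$ and $\mathrm S_k(A,f)$ have the same closure.*

Thus the probability measure on a finite profile becomes a rate function on the limit profile. For bounded degree graphs, convergence in $d^{(2)}$ implies both local-global and LD convergence.

### 4.2 Equivalent Notions of Convergence

With random features, the action metric of [1] can be used unchanged.

**Theorem 4.3.** *Let $(A_j,f_j)$ be graph-signals of sizes $n_j\ge j$. Let $\xi_j$ be uniform on $[-1,1]^{n_j}$. The following are equivalent.*

- **(a)** *Almost surely, $(A_j,f_j,\xi_j)$ is action convergent.*
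- **(b)** *$\mathbb E\,G_\Phi(A_j,f_j,\xi_j)$ converges for every $\Phi$.*
- **(c)** *$\mathbb E\,F_{\Phi,\pi}(A_j,f_j,\xi_j)$ converges for every $\Phi$ and $\pi$.*
- **(d)** *For every $k$ and $\pi$, and almost every $(\xi_j)$, the laws $\mathrm D_{A_j,(f_j,\xi_j)}(u)$ with $u\sim\pi^{\otimes n_j}$ satisfy an LDP.*

A network may ignore $\xi_j$. These conditions therefore imply convergence of all free energies of the original graph-signals.

**Theorem 4.4.** *If the matrix entries satisfy $\sum_{v,w}(A_j)_{vw}^2=o(n_j)$, then (a)–(d) are also equivalent with $\xi_j$ omitted throughout.*

This hypothesis holds for the symmetric normalization of any graph sequence whose minimum degree tends to infinity, however slowly. Theorems 4.2–4.4 are proved in Appendices B and C.

## 5 Separations Between Notions of Convergence

The equivalences above use all MPNN energies. Pairwise spin systems carry strictly less information, even when their full rate functions are known.

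**Theorem 5.1.** *There is a sequence of simple cubic bipartite graphs that is LD convergent but not local-global convergent.*

The reason is that all pairwise free energies of a random lift forget its cubic bipartite base graph, while its profile retains the eigenvectors of the base.

The next result shows that, in the generality of Theorem 3.2, maximization alone is insufficient.

**Theorem 5.2.** *There is an action convergent sequence of orthogonal projection matrices along which the free energy of a fixed MPNN does not converge.*

Both theorems are proved in Appendix D.

## 6 Theoretical Applications

### 6.1 Approximate Optimizers Are Approximate Samplers

**Corollary 6.1.** *In Theorem 3.1, let $P(x)=e^{H(x)}/Z$ and draw $\xi$ uniformly. Suppose a procedure returns replicas whose value in (3) is at least $M(\xi)-\delta mn$. Then the law $Q$ of a uniformly chosen replica satisfies*
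$$\frac1n\mathrm{KL}(Q\,\|\,P)\le\delta+\frac{5\log(mq)}m.$$

For a graphical model, (3) has the same interaction graph and $q^m$ states per node. A solver for such models on a graph family therefore gives approximate Gibbs samplers on that family, at every temperature.

### 6.2 Sofic Entropy

Sofic entropy [9] counts the colorings of finite approximations of a group that imitate a given invariant process. It too is determined by a limit object.

**Corollary 6.2.** *Suppose two sofic approximations of a countable group have isomorphic ultraproduct actions, as actions on measure algebras. Then, along the same ultrafilters, they assign the same sofic entropy to every invariant process with a finite alphabet.*

The corollaries are proved in Appendix E.

## 7 Conclusion

Adding signals to graphop theory makes it possible to express entropy by optimization. This gives one limit formula for free energies on dense, intermediate and bounded degree graphs, and it identifies the limit of the natural probability measure on profiles.

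**Limitations.** The reduction does not make optimization efficient, and its alphabet grows exponentially in $m$. The matrices in Theorem 5.2 have negative entries. We do not decide whether local-global convergence alone, without an extra feature, implies LD convergence for bounded degree graphs.

# Appendix

## A Counting by Optimization

### A.1 Admissible Potentials

Call $\gamma:\Sigma^m\to\mathbb R$ *admissible* if, for every product probability measure $\nu=\nu_1\otimes\dots\otimes\nu_m$, some $a\in\Sigma^m$ satisfies $e^{\gamma(a)}\nu(a)\ge1$. The constant $m\log q$ is admissible, and increasing a potential preserves admissibility.

**Lemma A.1.** *There is a Lipschitz map $t\mapsto\gamma_t$ on $[-1,1]$ such that every $\gamma_t$ is admissible and, for uniform $t$,*
$$\mathbb E\,e^{\gamma_t(a)}\le(mq)^5\qquad\text{for all }a\in\Sigma^m.$$

*Proof.* Put $N=mq\ge4$ and $c=2N^2$. Let $Y_a=\min(1/U_a,q^m)$, where the $U_a$ are independent and uniform on $(0,1)$. Then $\mathbb EY_a=1+m\log q\le1+N/2$.

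Let $\mathcal N$ consist of the product subprobability measures of mass at least $1/2$ whose factors have entries in $(2N)^{-1}\mathbb Z\cap[0,1]$. Then $|\mathcal N|\le(2N+1)^N$. Rounding down the entries of a probability vector on $\Sigma$ loses mass at most $1/(2m)$. Hence every product probability measure dominates a member of $\mathcal N$.

Fix $\nu\in\mathcal N$. The points with $c\nu(a)<q^{-m}$ carry mass at most $1/c$. Every other point satisfies
$$\mathbb P\big(cY_a\nu(a)<1\big)=(1-c\nu(a))_+\le e^{-c\nu(a)}.$$
The probability that $cY_a\nu(a)<1$ for all $a$ is therefore at most $e^{-c(1/2-1/c)}=e^{1-N^2}$.

By a union bound, $a\mapsto\log(cY_a)$ fails to be admissible with probability at most
$$(2N+1)^Ne^{1-N^2}\le q^{-m}.$$
Here we used $\log(2N+1)\le0.6N$ and $m\log q\le N/2$.

On success set $\gamma(a)=\lceil\log(cY_a)\rceil$. On failure set $\gamma\equiv\lceil m\log q\rceil$. This random potential is always admissible, and
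$$\mathbb E\,e^{\gamma(a)}\le e\big(c(1+N/2)+1\big)\le2eN^3<N^5-1.$$
It takes finitely many values, so it can be realized as a step function of a uniform $t\in[-1,1]$. Replace each coordinate by a continuous piecewise linear majorant that increases its exponential moment by less than one. ∎

### A.2 Proof of Theorem 3.1

For $0\le v\le n$ define
$$H_v(x_1,\dots,x_v)=\log\sum_{x_{v+1},\dots,x_n}e^{H(x)}.$$
Thus $H_0=\log Z$ and $H_n=H$.

Fix any $\xi$, and choose the replicas one node at a time. Once the values before $v$ are chosen,
$$\nu_i(\sigma)=\exp\big(H_v(x^i_{<v},\sigma)-H_{v-1}(x^i_{<v})\big)$$
is a probability measure on $\Sigma$ for each $i$. By admissibility, we can choose $(x^1_v,\dots,x^m_v)$ so that
$$\gamma_{\xi_v}(x^1_v,\dots,x^m_v)+\sum_i\big(H_v(x^i_{\le v})-H_{v-1}(x^i_{<v})\big)\ge0.$$
Summing over $v$ gives $M(\xi)\ge m\log Z$.

For the upper bound, bound the maximum of the exponentials by their sum. Independence of the $\xi_v$ gives
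$$\mathbb E\,e^{M(\xi)}\le Z^m(mq)^{5n}.$$
Jensen's inequality finishes the proof. ∎

### A.3 Proof of Theorem 3.2

Let $K$ be as in (1). Round $\pi$ to a finitely supported measure $\pi'$, moving each point by at most $\varepsilon/(3K)$. This changes the free energy by at most $\varepsilon/3$. Let $\Sigma$ be the support of $\pi'$. If it is a single point, split it into two labelled copies.

Choose $m$ and $\kappa$ so that $5\log(mq)/m\le\varepsilon/3$ and $K^2/(4\kappa)\le\varepsilon/3$. For $u=(u^1,\dots,u^m)\in[-1,1]^{km}$, define the Lipschitz function
$$R(t,u)=\max_{a\in\Sigma^m}\Big[\gamma_t(a)+\sum_i\big(\log\pi'(a_i)-\kappa|u^i-a_i|^2\big)\Big].$$
Set
$$\Psi_\varepsilon(A,f,\xi,u)=\frac1m\Big[\sum_i\Phi(A,f,u^i)+\int R(\xi,u)\,d\mu\Big].$$
This is an MPNN of the same depth. It runs $m$ copies of $\Phi$ and carries a rescaled copy of $R$ in one more channel.

For any $x\in\Sigma^n$, inequality (1) gives
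$$0\le\sup_w\big[\Phi(A,f,w)-\kappa\|w-x\|_2^2\big]-\Phi(A,f,x)\le\frac{K^2}{4\kappa}.$$
Take $H(x)=n\Phi(A,f,x)+\sum_v\log\pi'(x_v)$ in (3). Interchanging the maxima over $u$ and over the nodewise choices of $a$ yields
$$0\le G_{\Psi_\varepsilon}(A,f,\xi)-\frac{M(\xi)}{mn}\le\frac\varepsilon3.$$
Since $n^{-1}\log Z=F_{\Phi,\pi'}(A,f)$, Theorem 3.1 gives the claim. ∎

## B The Limit Object

### B.1 Ground State Energies and Profiles

The first lemma uses the idea of [1] that hidden features can serve as test signals.

**Lemma B.1.** *For every MPNN $\Phi$ there is a constant $C$ such that*
$$|G_\Phi(A,f)-G_\Phi(B,g)|\le C\,d_M((A,f),(B,g))^{1/2}.$$

*Proof.* As $\Phi$ is bounded, we may assume that the distance is less than some $\delta\le1$. Given $u$, let $h^0,\dots,h^L$ be the hidden features on $(A,f,u)$, and put $w=(u,h^0,\dots,h^L)$. There is a signal $\tilde w=(\tilde u,\tilde h^0,\dots,\tilde h^L)$ with
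$$W\big(\mathrm D_{A,f}(w),\mathrm D_{B,g}(\tilde w)\big)=O(\delta).$$

The residuals $|h^0-\varphi^0(f,u)|$ and $|h^l-\varphi^l(h^{l-1},Ah^{l-1})|$ vanish. They are bounded Lipschitz functions of $(w,Aw,f)$. The corresponding residuals of $\tilde w$ therefore have mean $O(\delta)$ and $L^2$ norm $O(\sqrt\delta)$.

By induction on $l$, the true features of $(B,g,\tilde u)$ are within $O(\sqrt\delta)$ of $\tilde h^l$ in $L^2$. The means of $h^L$ and $\tilde h^L$ differ by $O(\delta)$. Hence
$$\Phi(B,g,\tilde u)\ge\Phi(A,f,u)-O(\sqrt\delta).$$
Take suprema and use symmetry. ∎

**Lemma B.2.** *If $\phi$ is continuous on $\mathcal P_k$, then $(A,f,u)\mapsto\phi(\mathrm D_{A,f}(u))$ is a uniform limit of one-layer MPNNs.*

*Proof.* Consider the maps $\tau\mapsto\psi(\int\chi\,d\tau)$, where $\chi$ is Lipschitz with values in a cube and $\psi$ is a polynomial. Each is computed by a one-layer MPNN. They form a unital algebra that separates the points of $\mathcal P_k$, so the Stone–Weierstrass theorem applies. ∎

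### B.2 Proof of Theorem 4.2

**Part 1.** Fix a nonprincipal ultrafilter $\mathcal U$, and let $\Omega$ be the ultraproduct probability space of the sets $[n_j]$. We use two standard facts [12]. Every signal on $\Omega$ is almost everywhere an ultralimit of signals. Integrals of uniformly bounded functions commute with ultralimits.

Put $f=\lim_{\mathcal U}f_j$. For a bounded $u=\lim_{\mathcal U}u_j$, define $Au=\lim_{\mathcal U}A_ju_j$. Truncation shows that $\|Au\|_2\le r\|u\|_2$. Thus $A$ is well defined and extends to $L^2(\Omega)$. The defining properties of a bofop pass to $A$.

The second moment bound gives
$$\mathrm D_{A,f}(u)=\lim_{\mathcal U}\mathrm D_{A_j,f_j}(u_j)\quad\text{in }W,$$
and the same holds after attaching further signals.

In a compact metric space, the Hausdorff ultralimit of nonempty sets is the set of ultralimits of their points. Applied to profiles, this shows that
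$$(A_j,f_j,\xi_j)\to(A,f,\lim\nolimits_{\mathcal U}\xi_j)\quad\text{in }d_M\text{ along }\mathcal U$$
for every choice of $\xi_j$. Applied again in the compact completion of the action space, it gives $E(A_j,f_j)\to E(A,f)$ along $\mathcal U$. Some subsequence therefore converges in $d^{(2)}$.

It remains to replace $\Omega$ by a standard space. Choose a countably generated $\sigma$-algebra $\mathcal F_0$ that measures $f$ and a family of signals $\xi$ representing a dense subset of $E(A,f)$.

Given $\mathcal F_i$, choose a countable $L^2$-dense set of its scalar signals. Let $\mathcal F_{i+1}\supset\mathcal F_i$ be countably generated and, for each chosen $\xi$, measure

- the function $A\xi$, and
- for each $k$, test signals realizing a dense subset of $\mathrm S_k(A,f,\xi)$.

Let $\mathcal F$ be generated by the union. Then $A$ preserves $L^2(\mathcal F)$. Profiles depend continuously on $\xi$ in $L^2$, so every $\mathcal F$-measurable $\xi$ has the same closed profiles on $\mathcal F$ as on $\Omega$.

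By the choice of $\mathcal F_0$, the restriction to $\mathcal F$ is at $d^{(2)}$-distance zero from $(A,f)$. Its measure algebra is separable, so it can be realized on a standard Borel probability space.

**Part 2.** By Lemma B.1, $\inf_\xi G_{\Psi_\varepsilon}(A,f,\xi)$ is continuous in $d^{(2)}$. By Theorem 3.2, both the upper and the lower limit of $F_{\Phi,\pi}(A_j,f_j)$ lie within $\varepsilon$ of this number. Letting $\varepsilon\to0$ proves (4).

**Part 3.** Part 2 and Lemma B.2 show that all limits (2) exist and are determined by $(A,f)$ and $\pi$. This gives the LDP.

A point outside the closure of $\mathrm S_k(A,f)$ has a neighborhood that eventually misses $\mathrm S_k(A_j,f_j)$. Its rate is therefore infinite.

Now let $\pi$ have full support. By compactness, every $\delta$-ball centered in the cube has $\pi$-measure at least some $c(\delta)>0$. For any fixed signal $w$, it follows that
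$$\pi^{\otimes n_j}\big\{u:W(\mathrm D_{A_j,f_j}(u),\mathrm D_{A_j,f_j}(w))\le C\delta\big\}\ge c(\delta)^{n_j}, \tag{5}$$
where $C$ depends only on $k$ and $r$. By profile convergence and the LDP upper bound, every neighborhood of a point of $\mathrm S_k(A,f)$ contains a point of finite rate. ∎

## C Equivalence of the Convergence Notions

### C.1 Proof of Theorem 4.3

**(a) implies (b).** Use Lemma B.1 and bounded convergence.

**(b) implies (c).** Apply Theorem 3.2 with $(f,\xi)$ as the given signal. For an independent uniform signal $\xi'$,
$$\big|\mathbb E\,F_{\Phi,\pi}(A,f,\xi)-\mathbb E\,G_{\Psi_\varepsilon}(A,f,\xi,\xi')\big|\le\varepsilon.$$
Choose a Borel map $[-1,1]\to[-1,1]^2$ that preserves the uniform probability measures. Approximate it in $L^2$ by a Lipschitz map $\zeta$ into the square.

By (1), a sufficiently good approximation makes $\mathbb E\,G_{\Psi_\varepsilon}(A,f,\zeta(\xi))$ differ from the second expectation by at most $\varepsilon$, on all graphs. After absorbing $\zeta$ into the initialization, this quantity converges by (b). As $\varepsilon$ is arbitrary, (c) follows.

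**(c) implies (d).** Put $X(\xi)=F_{\Phi,\pi}(A_j,f_j,\xi)$, and let $h$ be the normalized Hamming distance. By (1), for every $\eta>0$,
$$|X(\xi)-X(\xi')|\le2K\sqrt{h(\xi,\xi')}\le\eta+\frac{K^2}{\eta}h(\xi,\xi').$$
The function $\inf_{\xi'}[X(\xi')+K^2h(\xi,\xi')/\eta]$ is therefore within $\eta$ of $X$. It changes by at most $K^2/(\eta n_j)$ when one coordinate changes.

McDiarmid's inequality and the Borel–Cantelli lemma give $X(\xi_j)-\mathbb EX(\xi_j)\to0$ almost surely. Apply this to the MPNNs from Lemma B.2, for a countable dense set of functions $\phi$. Criterion (2) gives (d).

**(d) implies (a).** Take $\pi$ uniform on the cube. Fix $\tau\in\mathcal P_k$, and let $\rho_j(\tau)$ be its distance from $\mathrm S_k(A_j,f_j,\xi_j)$. For $\beta>0$, inequality (5) gives
$$\rho_j(\tau)\le-\frac1{\beta n_j}\log\mathbb E_u\,e^{-\beta n_jW(\tau,\mathrm D_{A_j,(f_j,\xi_j)}(u))}\le\rho_j(\tau)+C\delta+\frac{\log(1/c(\delta))}\beta.$$
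The middle term converges by (2). Letting $\beta\to\infty$ and then $\delta\to0$ shows that $\rho_j(\tau)$ converges.

The functions $\rho_j$ are $1$-Lipschitz on a compact space, so they converge uniformly. The Hausdorff distance between two profiles is $\|\rho_i-\rho_j\|_\infty$. This proves (a). ∎

### C.2 Proof of Theorem 4.4

Only the implication from (b) to (c) needs a new proof. Omit the index $j$. By rounding, assume that $\pi$ has finite support $\Sigma$.

Given probability vectors $p=(p_v)_{v\le n}$ on $\Sigma$, define
$$g^0_v(a)=\varphi^0(f_v,a),\qquad \bar g^l_v=\sum_ap_v(a)g^l_v(a),\qquad g^{l+1}_v(a)=\varphi^{l+1}\big(g^l_v(a),(A\bar g^l)_v\big).$$
Put
$$\bar\Phi(p)=\psi\Big(\int\bar g^L\,d\mu\Big),\qquad V=\max_p\Big[\bar\Phi(p)-\frac1n\sum_v\mathrm{KL}(p_v\|\pi)\Big].$$
The recursion is an MPNN that stores $p$, all $g^l(a)$ and $\bar g^l$. The simplex is a Lipschitz image of a cube, and $\mathrm{KL}(\cdot\|\pi)$ is a uniform limit of Lipschitz functions on it. Thus $V$ is a uniform limit of ground state energies, and it converges by (b). We show that $F_{\Phi,\pi}-V\to0$.

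Let $x\in\Sigma^n$ be random with marginals $p$. Write $h^l[x]$ for its true hidden features and $g^l[x]$ for the signal $v\mapsto g^l_v(x_v)$. Then $\mathbb Eg^l[x]=\bar g^l$. The errors $e_l=\mathbb E\|h^l[x]-g^l[x]\|_2$ satisfy $e_0=0$ and
$$e_{l+1}\le C\big(e_l+\mathbb E\|Ah^l[x]-A\bar g^l\|_2\big). \tag{6}$$

**Lower bound.** Take the coordinates of $x$ independent. Then
$$\mathbb E\|A(g^l[x]-\bar g^l)\|_2^2\le\frac Cn\sum_{v,w}A_{vw}^2=o(1).$$
The expectation in (6) is therefore at most $re_l+o(1)$, so $e_L=o(1)$. Each coordinate of $\int g^L[x]\,d\mu$ has variance $O(1/n)$. Hence $\mathbb E\Phi(A,f,x)=\bar\Phi(p)+o(1)$, uniformly in $p$. The Gibbs variational principle gives $F_{\Phi,\pi}\ge V-o(1)$.

**Upper bound.** Fix $\delta>0$. Only $o(n)$ singular values of $A$ exceed $\delta$. The images under $A$ of signals with a fixed number of channels thus have an $O(\delta)$-net in $L^2$ of size $e^{o(n)}$.

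Partition $\Sigma^n$ into $e^{o(n)}$ classes on which every $Ah^l[x]$, and also $\int h^L[x]\,d\mu$, varies by $O(\delta)$. For a class $\mathcal C$, let $x$ have law $\pi^{\otimes n}$ conditioned on $\mathcal C$, with marginals $p$.

We have $\|Ah^l[x]-\mathbb EAh^l[x]\|_2=O(\delta)$ and $\|\mathbb EAh^l[x]-A\bar g^l\|_2\le re_l$. So (6) gives $e_L=O(\delta)$, and $\Phi(A,f,x)\le\bar\Phi(p)+O(\delta)$ throughout $\mathcal C$.

Superadditivity of relative entropy with respect to a product measure gives
$$-\log\pi^{\otimes n}(\mathcal C)\ge\sum_v\mathrm{KL}(p_v\|\pi).$$
Each class therefore contributes at most $e^{n(V+O(\delta))}$ to the partition function. Sum over the classes and let $\delta\to0$. ∎

## D The Counterexamples

### D.1 Pairwise Free Energies of Random Lifts

A random $t$-lift replaces every vertex by $t$ copies and every edge by an independent uniform perfect matching. For a positive symmetric $q\times q$ matrix $B$, put
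$$Z_B(G)=\sum_{x\in[q]^{V(G)}}\ \prod_{vw\in E(G)}B_{x_vx_w}.$$
Let $\|B\|$ denote its operator norm from $\ell_{3/2}$ to $\ell_3$.

**Lemma D.1.** *Let $G$ be a random $t$-lift of a fixed cubic bipartite graph. As $t\to\infty$,*
$$\frac{\log Z_B(G)}{|V(G)|}\to\frac32\log\|B\|\quad\text{in probability}.$$

*Proof.* We follow the method of [15]. Classify colorings by the empirical laws $\nu_v$ on the fibers over base vertices and $\nu_e$ on the fibers over base edges. Write $\mathrm{Ent}$ for Shannon entropy.

Up to factors polynomial in $t$, a vertex fiber has $e^{t\,\mathrm{Ent}(\nu_v)}$ colorings of the given type. The matching over $e=vw$ has type $\nu_e$ with probability $e^{t(\mathrm{Ent}(\nu_e)-\mathrm{Ent}(\nu_v)-\mathrm{Ent}(\nu_w))}$, up to such factors. Hence
$$\log\mathbb EZ_B=t\max\sum_eJ(\nu_e)+o(t),$$
where the maximum is over compatible laws and
$$J(\nu)=\mathrm{Ent}(\nu)-\tfrac23\mathrm{Ent}(\nu_{\rm left})-\tfrac23\mathrm{Ent}(\nu_{\rm right})+\sum_{a,b}\nu_{ab}\log B_{ab}.$$
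Since the base is bipartite, the same maximizer of $J$ can be used on all edges.

We have $-\mathrm{Ent}(\alpha)=\max_s\sum_a\alpha_a\log s_a$, where $s$ ranges over probability vectors. Substituting this for both marginals and maximizing over $\nu$ first gives
$$\max_\nu J(\nu)=\log\max_{s,s'}\sum_{a,b}B_{ab}\,s_a^{2/3}(s'_b)^{2/3}=\log\|B\|.$$
Thus $\mathbb EZ_B=\|B\|^{|E(G)|}e^{o(t)}$.

Next, $Z_B^2=Z_{B\otimes B}$. Moreover $\|B\otimes B\|\le\|B\|^2$. To see this, apply the norm bound in one variable, interchange the $\ell_3$ and $\ell_{3/2}$ norms by Minkowski's inequality, and apply it in the other. Therefore $\mathbb EZ_B^2\le e^{o(t)}(\mathbb EZ_B)^2$, and the Paley–Zygmund inequality gives
$$\mathbb P\big(Z_B\ge\tfrac12\mathbb EZ_B\big)\ge e^{-o(t)}.$$

A transposition in one matching changes $\log Z_B$ by $O(1)$. By Azuma's inequality, a deviation of $\eta t$ from its mean has probability at most $2e^{-c\eta^2t}$. Comparing the two estimates gives $\mathbb E\log Z_B\ge\log\mathbb EZ_B-o(t)$. Jensen's inequality gives the reverse bound, and concentration finishes the proof. ∎

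### D.2 Proof of Theorem 5.1

**Construction.** We use Friedman's theorem [14]. With probability tending to one, the new eigenvalues of a random lift of a fixed connected cubic graph have absolute value at most $\sqrt{3\cdot2\sqrt2}+o(1)$. This is eventually less than $2.92$.

Choose graphs $G_j$ of sizes $n_j\to\infty$ as follows.

- For odd $j$, take a lift of $K_{3,3}$ with no eigenvalue in $(2.92,3)$.
- For even $j$, take a lift of the prism $C_{40}\,\square\,K_2$.

By a diagonal choice, we can also arrange that the limit in Lemma D.1 holds along $(G_j)$ for every positive symmetric rational matrix $B$. By continuity it holds for every positive symmetric $B$.

Let $G'_j$ be the disjoint union of $T_j=2^{n_j^2}$ copies of $G_j$.

**LD convergence.** Fix $q$. Let $\mathcal Z$ be a compact convex set containing all quotients. For a uniform random coloring of $G_j$, put
$$\Lambda_j(\theta)=\frac1{n_j}\log\mathbb E\,e^{n_j\langle\theta,z\rangle}.$$
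On a regular graph, vertex weights can be absorbed into edge weights. Hence $\Lambda_j(\theta)$ converges for every $\theta$. These functions have a common Lipschitz constant, so they converge uniformly on bounded sets.

Let $\phi$ be $K$-Lipschitz on $\mathcal Z$. Classify colorings of $G'_j$ by the empirical law $\nu$ of the colorings of its $T_j$ copies. Since $q^{n_j}\log T_j=o(T_j)$, the method of types shows that the $j$-th term of (2) equals
$$\max_\nu\Big[\phi(\mathbb E_\nu z)-\frac1{n_j}\mathrm{KL}(\nu\,\|\,\mathrm{unif})\Big]+o(1). \tag{7}$$

Substitute
$$\phi(z)=\max_{y\in\mathcal Z}\Big[\phi(y)+\min_{|\theta|\le K}\langle\theta,z-y\rangle\Big].$$
For fixed $y$, the resulting expression is concave in $\nu$ and linear in $\theta$. The minimax theorem and the Gibbs variational principle turn (7) into
$$\max_{y\in\mathcal Z}\Big[\phi(y)+\min_{|\theta|\le K}\big(\Lambda_j(\theta)-\langle\theta,y\rangle\big)\Big]+o(1).$$
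This converges. By criterion (2), the sequence $(G'_j)$ is LD convergent.

**Failure of local-global convergence.** Put $\lambda=1+2\cos(\pi/20)\in(2.97,2.98)$. On the prism, the signal
$$u(i,s)=\big(\cos(\pi i/20),\ \sin(\pi i/20)\big)$$
satisfies $|u|=1$ and $Au=\lambda u$. It lifts to $G'_j$ for even $j$.

For odd $j$, the spectrum of $G'_j$ is at distance at least $0.02$ from $\lambda$. Every signal then satisfies $\|Au-\lambda u\|_2\ge0.02\|u\|_2$.

On cubic graphs both norms are continuous functions of the law of $(u,Au)$. The $2$-profiles therefore do not converge, and the sequence is not local-global convergent. ∎

### D.3 Proof of Theorem 5.2

Let $n_j=j!$. Identify $\mathbb R^{n_j}$ with the step functions on $n_j$ equal subintervals of $[0,1]$, and let $P_j$ be the orthogonal projection onto this space. On $\mathbb R^{n_j}$ define the orthogonal projection
$$A_j=\sum_{2\le i\le j,\ i\text{ even}}(P_i-P_{i-1}).$$
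The operator $A_{j+1}$ extends $A_j$, so $\mathrm S_k(A_j)\subset\mathrm S_k(A_{j+1})$. Increasing subsets of a compact space form a Cauchy sequence in Hausdorff distance. Hence $(A_j)$ is action convergent.

For uniform $x\in\{\pm1\}^{n_j}$, put
$$F_j=\frac1{n_j}\log\mathbb E\,e^{x^\top A_jx/4}.$$
For even $j$, Jensen's inequality gives $F_j\ge\operatorname{tr}A_j/(4n_j)\ge(1-1/j)/4$.

For odd $j$, the rank of $A_j$ is at most $n_j/j$. With a standard Gaussian vector $g$,
$$\mathbb E_x\,e^{|A_jx|^2/4}=\mathbb E_g\mathbb E_x\,e^{\langle A_jg,x\rangle/\sqrt2}\le\mathbb E_g\,e^{|A_jg|^2/4}=2^{\operatorname{rank}(A_j)/2}.$$
Thus $F_j\to0$ along odd $j$.

The energy $\frac14\int u\,Au\,d\mu$ is continuous on $\mathcal P_1$, by the second moment bound. Lemma B.2 gives an MPNN within $1/16$ of it, uniformly. The free energy of this MPNN does not converge. ∎

## E Proofs of the Applications

### E.1 Proof of Corollary 6.1

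By Theorem 3.1, a tuple $(x^1,\dots,x^m)$ can be returned only if its value in (3) is at least $m\log Z-\delta mn$. By Markov's inequality and Lemma A.1, this has probability at most
$$e^{\delta mn}(mq)^{5n}\prod_iP(x^i).$$
The joint output law therefore has relative entropy at most $\delta mn+5n\log(mq)$ with respect to $P^{\otimes m}$.

By superadditivity, the same bound holds for the sum of the relative entropies of its $m$ marginals. Convexity gives the bound for their average $Q$. ∎

### E.2 Proof of Corollary 6.2

Let $\nu$ be an invariant law on $\Sigma^\Gamma$, where we may assume $|\Sigma|=q\ge2$. For a finite $S\subset\Gamma$ and a coloring $x$, let $\Delta_S(x)$ be the total variation distance between the empirical law of its $S$-patterns and the $S$-marginal of $\nu$.

The sofic entropy along $\mathcal U$ is
$$\inf_{S,\,\delta>0}\ \lim_{\mathcal U}\frac1{n_j}\log N_j(S,\delta),\qquad N_j(S,\delta)=\#\{x\in\Sigma^{n_j}:\Delta_S(x)<\delta\}.$$
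Put $Z_j(S,\beta)=\sum_xe^{-\beta n_j\Delta_S(x)}$. Then
$$e^{-\beta\delta n_j}N_j(S,\delta)\le Z_j(S,\beta)\le N_j(S,\delta)+q^{n_j}e^{-\beta\delta n_j}.$$
So the entropy equals $\inf_{S,\,\beta>0}\lim_{\mathcal U}n_j^{-1}\log Z_j(S,\beta)$.

Apply Theorem 3.1 with $H=-\beta n_j\Delta_S$. Infima and suprema over signals commute with ultralimits, because every signal on the ultraproduct is an ultralimit. Hence $\lim_{\mathcal U}n_j^{-1}\log Z_j(S,\beta)$ is within $5\log(mq)/m$ of
$$\frac1m\inf_\xi\ \sup_{x^1,\dots,x^m}\Big[-\beta\sum_i\Delta_S(x^i)+\int\gamma_\xi(x^1,\dots,x^m)\,d\mu\Big],$$
computed on the ultraproduct. This expression depends only on the measure algebra and the group action. Let $m\to\infty$. ∎
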